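# On the exact convergence rates of Bayes factor functions with arbitrary degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta, Guha, Shudde and Johnson (2025) showed that Bayes factors based on inverse-moment and inverse gamma priors are $O_p(e^{-c\sqrt n})$ under a true null hypothesis, for an unspecified $c$ and fixed numerator degrees of freedom. We determine the exact rate for $\chi^2$, $F$ and two-sided $z$ and $t$ tests with arbitrary degrees of freedom, any prior scale, and any prior shape bounded away from zero. For a fixed shape, we give a necessary and sufficient condition for the rate $e^{-c\sqrt n}$, a formula for the log Bayes factor with a logarithmic remainder under the null, and limiting distributions in two main regimes. We also find the exponent with which the expected posterior probability of the true hypothesis approaches one. These results follow from finite-sample upper and lower bounds that hold for every prior on the noncentrality parameter.

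## 1 Introduction

A Bayes factor can report evidence for a null hypothesis, and the speed at which that evidence accumulates is a common criterion for choosing the alternative prior. Johnson (2005) proposed computing Bayes factors from classical test statistics, so that a prior is needed only for a scalar noncentrality parameter. Johnson, Pramanik and Shudde (2023) varied the scale of this prior to obtain Bayes factor functions (BFFs).

Priors that are positive at the null value give polynomial rates under the null, and moment priors raise the degree of the polynomial (Johnson and Rossell, 2010; S. Datta et al., 2023). For inverse-moment priors in regular models of fixed dimension, Johnson and Rossell (2010) showed that $n^{-1/2}\log BF_{10}$ has a negative limit in probability; see also Rossell and Telesca (2017). For local priors, consistency in models of growing dimension was studied by Moreno, Girón and Casella (2010) and Wang and Maruyama (2016). Rossell (2022) bounded expected posterior model probabilities under normal and moment priors. Bayes risks for priors with power-law behavior at the null were analyzed by Rubin and Sethuraman (1965) and revisited by J. Datta et al. (2026).

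The work closest to this article is Datta, Guha, Shudde and Johnson (2025), hereafter DGSJ. Their Theorems 3.1–3.4 concern inverse-moment and inverse gamma priors with fixed shape $\nu$ and scale $\tau=\delta n$. The numerator degrees of freedom $k$ are fixed, and the denominator degrees of freedom $m$ are infinite or proportional to $n$. The conclusion is that $BF_{10}=O_p(e^{-c\sqrt n})$ under the null for some $0<c<1/2$. DGSJ also compare priors numerically through $\mathrm{D_{EP}}$, the expected posterior probability of the true hypothesis (Wagenmakers and Grasman, 2025).

We remove the restrictions on the degrees of freedom and obtain matching upper and lower bounds. Put $\rho=m/(k+m)$. If $\nu$ is fixed and $\rho\tau^2/k\to\infty$, then under the null $-\log BF_{10}$ has the exact order

$$R=\min\{(\rho\tau)^{1/2},\ (\rho\tau^2/k)^{1/3}\},$$

whereas $-\log(1-\mathrm{D_{EP}})$ has the exact order $m\log(1+R/m)$. We evaluate both quantities up to remainders that are logarithmic in their size.

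Several of our tools are classical. The function $I$ below is the exponent in the bound of Chernoff (1952), which also underlies saddlepoint approximations to the noncentral beta distribution (Butler and Paolella, 2008; Gil, Segura and Temme, 2019). Balancing a divergence against log prior mass is familiar from the index of resolvability (Barron and Cover, 1991). The first step of Lemma S1 is a known type of bound for ratios of Bessel and Kummer functions (Amos, 1974; Kalmykov and Karp, 2013; Segura, 2024), and we prove the version that we need.

The article is organized as follows.

- Section 2 bounds $BF_{10}$ and $\mathrm{D_{EP}}$ for an arbitrary prior.
- Section 3 gives rates, constants and limiting distributions for inverse-moment and inverse gamma priors.
- Section 4 gives the corresponding exponents of $1-\mathrm{D_{EP}}$.
- Section 5 contains examples, and Section 6 discusses the scope of the results.

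## 2 Bounds for arbitrary prior distributions

Let $k\ge1$ and $1\le m\le\infty$, and let $\pi$ be a probability distribution on $[0,\infty)$. We test

$$H_0: X\sim F_{k,m}(0)\qquad\text{against}\qquad H_1: X\mid\lambda\sim F_{k,m}(\lambda),\quad\lambda\sim\pi .$$

Here $F_{k,\infty}(\lambda)$ is the law of $\chi^2_k(\lambda)/k$, so $\chi^2$ tests are included. A $z$ or $t$ test with a symmetric prior is the case $k=1$, after the statistic and its noncentrality parameter are squared. Squaring turns the inverse-moment prior into the inverse gamma prior $IG(\nu/2,\tau)$, whose density is proportional to $\lambda^{-\nu/2-1}e^{-\tau/\lambda}$. Each theorem below therefore covers all four tests.

For $x>0$, define

$$\rho=\frac{m}{m+k},\qquad p=\frac{m}{m+kx},\qquad \kappa=\frac{k\rho}{2}\ge\frac14,$$

with $\rho=p=1$ when $m=\infty$. Let

$$G_x(v)=\frac{kp}{2}\int_0^v\frac{x-1+u}{(1-u)(1-pu)}\,du,\qquad I(\lambda,x)=\max_{v<1}\Big\{\frac{p\lambda v}{2}-G_x(v)\Big\}\ge0 .$$

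The maximizer solves a quadratic equation, so $I$ is an elementary function. At $\lambda=0$ it equals

$$I_0(x)=\frac{k+m}{2}\log\frac{m+kx}{m+k}-\frac k2\log x,$$

or $\frac k2(x-1-\log x)$ when $m=\infty$. The prior enters through

$$H(\lambda)=-\log\pi([0,\lambda]),\qquad W(x)=\inf_{\lambda\ge0}\{H(\lambda)+I(\lambda,x)\}.$$

**Theorem 2.1 (Bayes factor).** *For all $k$, $m$, $\pi$ and $x>0$,*

$$e^{-W(x)}\le BF_{10}(x)\le 8\{1+I_0(x)+W(x)\}^2\,e^{I_0(x)-W(x)}.$$

*Under $H_0$, $P\{I_0(X)>y\}\le2e^{-y}$ for every $y>0$.*

Under the null, then, $-\log BF_{10}=W+O_p\{\log(2+W)\}$, uniformly over priors and degrees of freedom.

Let $f_0$ and $f_1$ be the marginal densities of $X$ under the two hypotheses. With equal prior odds, the expected posterior probability of the true hypothesis is

$$\mathrm{D_{EP}}=1-\int\frac{f_0f_1}{f_0+f_1},$$

whichever hypothesis is true.

**Theorem 2.2 (Expected posterior probability).** *Let $\mathcal E=\sup_{x\ge1}\min\{I_0(x),W(x)\}$. There is an absolute constant $c>0$ such that, for all $k$, $m$ and $\pi$,*

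$$\frac{c\,e^{-\mathcal E}}{1+\mathcal E}\le1-\mathrm{D_{EP}}\le(2+\mathcal E)e^{-\mathcal E}.$$

All proofs are given in the Supplementary Material.

## 3 Convergence rates for inverse-moment and inverse gamma priors

From now on $\pi=IG(\nu/2,\tau)$, unless another prior is named. In limit statements, $k$, $m$ and $\tau$ may depend on $n$ in any way that satisfies the stated conditions.

### 3.1 The order of the weight of evidence

For $0<q\le1$, put

$$R_q=\min\Big\{(q\tau)^{1/2},\ \Big(\frac{q\tau^2}{k}\Big)^{1/3},\ \frac{q\tau}{\nu},\ \frac{q\tau^2}{k\nu^2}\Big\}.$$

**Theorem 3.1 (Exact order).** *Let $\nu_0,y>0$. There are positive constants $c,C$ depending only on $\nu_0$, and $C_y$ depending only on $(\nu_0,y)$, such that*

$$cR_p-C_y\le-\log BF_{10}(x)\le CR_p+C_y$$

*for all $k$, $m$, $\tau>0$ and $\nu\ge\nu_0$, whenever $I_0(x)\le y$. Under $H_0$, $\log(p/\rho)=O_p(1)$, and $p/\rho\to1$ in probability if $m\to\infty$.*

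The event $\{I_0(X)\le y\}$ does not involve $(\tau,\nu)$. The bounds therefore hold along the whole BFF simultaneously, and they remain valid when $\tau$ and $\nu\ge\nu_0$ are estimated from the data.

**Corollary 1.** *Suppose that $H_0$ is true.*

*(a) If $\nu\ge\nu_0>0$, possibly depending on $n$, then $BF_{10}\to0$ in probability if and only if $\rho\tau^2/(k\nu^2)\to\infty$.*

*(b) If $\nu$ is fixed and $\tau=\delta n$, then $BF_{10}=O_p(e^{-c\sqrt n})$ for some $c>0$ if and only if*

$$k=O(\sqrt n),\qquad k=O(m),\qquad m\to\infty .$$

DGSJ center the prior on a standardized effect $\omega$, which makes $\tau/\nu$ of order $n\omega^2$. The condition in (a) then reads $n\omega^2/\sqrt{k(1+k/m)}\to\infty$. For $m=\infty$, this agrees with the classical detection boundary for a $k$-dimensional normal mean (e.g., Baraud, 2002).

### 3.2 Constants and limiting distributions

For fixed $\nu$, the weight of evidence is described by the one-dimensional maximum

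$$Q(x)=\max_{0\le v<1}\big\{\sqrt{2p\tau v}-G_x(v)\big\}.$$

**Theorem 3.2 (Exact constants).** *Fix $\nu>0$. For all $k$, $m$, $\tau$ and $x$,*

$$|\log BF_{10}(x)+Q(x)|\le C_\nu\big[I_0(x)+\log\{2+Q(x)\}\big].\tag{1}$$

*Under $H_0$, the following limits hold in probability.*

*(a) If $\tau/(\rho k^2)\to\infty$, then $-\log BF_{10}/\sqrt{2p\tau}\to1$.*

*(b) If $\tau/(\rho k^2)\to0$ and $\rho\tau^2/k\to\infty$, then $-\log BF_{10}/(\rho\tau^2/k)^{1/3}\to3/2^{4/3}$.*

The remainder in (1) is small enough to identify the fluctuations.

**Theorem 3.3 (Limiting distributions).** *Fix $\nu>0$ and suppose that $H_0$ is true.*

*(a) If $k$ is fixed, $\tau\to\infty$ and $\sqrt\tau=O(m)$, then*

$$\log BF_{10}(X)=-\sqrt{2\tau}+(2\tau)^{1/4}\sqrt{kX}+O_p(\log\tau).$$

*In particular, $(\log BF_{10}+\sqrt{2\tau})/(2\tau)^{1/4}$ converges in distribution to the square root of a $\chi^2_k$ variable.*

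*(b) Suppose that $\min(k,m)\to\infty$ and $\rho\tau^2/k\to\infty$. Let $v_1\in(0,1)$ solve*

$$v^{3/2}=\Big(\frac{2\tau}{\rho k^2}\Big)^{1/2}(1-v)(1-\rho v),$$

*and put $\sigma=\sqrt\kappa\,v_1/(1-v_1)$. Then $\{\log BF_{10}(X)+Q(1)\}/\sigma$ converges in distribution to $N(0,1)$.*

Part (a) contains the settings of all four theorems of DGSJ. In those settings, $BF_{10}=O_p(e^{-c\sqrt n})$ holds exactly when $c<\sqrt{2\delta}$. Part (b) includes the transition between the two regimes of Theorem 3.2.

## 4 Rates for expected posterior probabilities

A rate in probability does not determine $\mathrm{D_{EP}}$, because rare values of the statistic can dominate the expectation. Under the conditions of the next theorem, $R_\rho$ eventually equals the rate $R$ of the Introduction. We read $m\log(1+R/m)$ as $R$ when $m=\infty$.

**Theorem 4.1 (Exponent of $1-\mathrm{D_{EP}}$).** *Fix $\nu>0$, suppose that $\rho\tau^2/k\to\infty$, and write $\mathcal L=-\log(1-\mathrm{D_{EP}})$. Let $\mathcal E_*=I_0(x_*)$, where $x_*$ is the unique solution of $I_0(x)=Q(x)$ in $(1,\infty)$. Then*

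$$\mathcal L=\mathcal E_*+O(\log\mathcal E_*),\qquad \mathcal L\asymp m\log(1+R/m).$$

*Moreover:*

*(a) if $\tau/(\rho k^2)\to\infty$ and $\rho\tau/m^2\to0$, then $\mathcal L\sim(8\tau/27)^{1/2}$;*

*(b) if $\tau/(\rho k^2)\to0$, then $\mathcal L\sim\frac9{16}(\rho\tau^2/k)^{1/3}$;*

*(c) if $\rho\tau/m^2\to\infty$, then $\mathcal L\sim\frac m2\log(\rho\tau/m^2)$.*

Theorem 2.2 also permits comparisons with other priors. Every prior satisfies $\mathcal E\le H(1)+1/2$; see (S2) below. For squared-Cauchy priors, and for gamma priors of fixed shape, a scale proportional to $n$ gives $H(1)=O(\log n)$ and hence $\mathcal L=O(\log n)$. This covers Cauchy, normal and normal-moment priors in $z$ and $t$ tests. In the settings of the theorems of DGSJ, case (a) shows that inverse-moment and inverse gamma priors have larger $\mathrm{D_{EP}}$ than each of these competitors for all large $n$.

## 5 Examples

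In the first three examples, $\nu$ is fixed and $\tau=\delta n$. Statements about $BF_{10}$ hold in probability under $H_0$.

### 5.1 Tests of few parameters

If $k=o(\sqrt n)$ and $m/\sqrt n\to\infty$, then

$$-\log BF_{10}\sim\sqrt{2\delta n},\qquad -\log(1-\mathrm{D_{EP}})\sim\frac{2}{3\sqrt3}\sqrt{2\delta n}.$$

The exponent in expectation is about 38% of the exponent for a typical data set.

### 5.2 Analysis of variance with many groups

Consider a balanced one-way layout with $n$ observations and a fixed number $\ell\ge2$ in each group. Then $k=n/\ell-1$, $m=n-n/\ell$ and $\rho\tau^2/k\sim(\ell-1)\delta^2n$. Hence

$$-\log BF_{10}\sim\frac{3}{2^{4/3}}\{(\ell-1)\delta^2n\}^{1/3},\qquad -\log(1-\mathrm{D_{EP}})\sim\frac9{16}\{(\ell-1)\delta^2n\}^{1/3}.$$

The order $\sqrt n$ is lost in this design.

### 5.3 Few residual degrees of freedom

If $k$ and $m<\infty$ are fixed, then $-\log BF_{10}\sim\sqrt{2p\delta n}$, where $p$ has a $\mathrm{Beta}(m/2,k/2)$ distribution. However, $1-\mathrm{D_{EP}}=n^{-m/2+o(1)}$. Typical evidence grows as $\sqrt n$, while the expected posterior error decreases only polynomially.

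### 5.4 Replicated experiments

DGSJ aggregate $M$ studies by multiplying their Bayes factors, using a method-of-moments estimate $\hat\nu>4$. If all $M$ null hypotheses are true, the bounds of Theorem 3.1 hold for every study and every effect size with probability at least $1-2Me^{-y}$. Summing them gives upper and lower bounds for the aggregated log BFF, evaluated at $\hat\nu$.

## 6 Discussion

With a fixed shape and $\tau=\delta n$, the rate $e^{-c\sqrt n}$ for inverse-moment and inverse gamma priors holds only in the range given by Corollary 1. A growing shape parameter can extend this range. In Section 5.2, taking $\tau\asymp n\nu$ and $1\le\nu\le n$ gives $R_\rho\asymp(n\nu^2)^{1/3}$, so $\nu\asymp n^{1/4}$ restores the order $\sqrt n$.

Our probability statements assume that the statistic has its nominal distribution. This needs separate justification for approximate statistics, such as Pearson's statistic with many cells. The constants and limiting distributions are proved for fixed $\nu$, and one-sided tests are not treated. Finally, the factor $e^{I_0(x)}$ in Theorem 2.1 is bounded in probability under $H_0$, but it separates the two bounds for observations far in the tails.

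## References

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 239–251.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

Butler, R. W. and Paolella, M. S. (2008). Uniform saddlepoint approximations for ratios of quadratic forms. arXiv:0803.2132.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493–507.

Datta, J., Polson, N. G., Sokolov, V. and Zantedeschi, D. (2026). A new look at Bayesian testing. arXiv:2602.11132.

Datta, S. et al. (2023). Bayes factors based on test statistics and non-local moment prior densities. arXiv:2310.16213.

Datta, S., Guha, R., Shudde, R. and Johnson, V. E. (2025). On Bayes factor functions. arXiv:2506.16674.

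Gil, A., Segura, J. and Temme, N. M. (2019). On the computation and inversion of the cumulative noncentral beta distribution function. arXiv:1905.07206.

Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Stat. Soc. B* 67, 689–701.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proc. Natl. Acad. Sci.* 120.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72, 143–170.

Kalmykov, S. I. and Karp, D. B. (2013). Log-convexity and log-concavity for series in gamma ratios and applications. arXiv:1211.2882.

Moreno, E., Girón, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Ann. Statist.* 38, 1937–1952.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.* 17. arXiv:1806.04071.

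Rossell, D. and Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. *J. Amer. Statist. Assoc.* 112, 254–265.

Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā A* 27, 347–356.

Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.

Wagenmakers, E.-J. and Grasman, R. (2025). A discrepancy measure based on expected posterior probability. Preprint.

Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. arXiv:1503.06155.

## Supplementary material

This supplement contains four lemmas, followed by the proofs of the results in Sections 2–4. The symbols $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $k$, $m$ or $\tau$.

### Notation

Write $P_\lambda$ for the law $F_{k,m}(\lambda)$, and $P_\pi$ for its mixture over $\pi$. Put

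$$a=k/2,\qquad b=m/2,\qquad s=\lambda/2,\qquad B=1-p,\qquad h=1+p(x-1)=px/\rho.$$

Then $h-B=px$ and $B=(1-\rho)h$. For finite $m$ we also have $ah=(a+b)B$, $apx=bB$ and $\kappa=b(1-\rho)$. Expressions containing $b$ are read as limits when $m=\infty$.

The substitution $r=1-pv$ maps $v<1$ onto $r>B$ and gives $-G_x(v)=J(r)$, where

$$J(r)=-a\log r+b\log\Big(1-\frac{ax(1-r)}{br}\Big),\qquad J'(r)=\frac{a(h-r)}{r(r-B)}.\tag{S1}$$

The derivative decreases from $\infty$ to $0$ on $(B,h]$ and is negative beyond $h$. Hence

$$I(\lambda,x)=\max_{r>B}\{s(1-r)+J(r)\}$$

is attained at the unique $r_s\in(B,h]$ with $J'(r_s)=s$. In particular, $I_0=J(h)=b\log(\rho/p)-a\log h$.

Let $I^+(\lambda,x)$ be the same maximum restricted to $r\le1$, that is, to $0\le v<1$. Since $J'(1)=a(x-1)$, we have $I^+(\lambda,x)=I(\max\{\lambda,k(x-1)\},x)$. Because $I^+\le I$ and $H$ is nonincreasing,

$$W(x)=\inf_{\lambda\ge0}\{H(\lambda)+I^+(\lambda,x)\}.\tag{S2}$$

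For $x\ge1$ we have $G_x\ge0$ on $[0,1)$, so (S2) gives $W(x)\le H(1)+1/2$.

Write $X=(U/k)/(V/m)$ with independent $U\sim\chi^2_k(\lambda)$ and $V\sim\chi^2_m$, taking $V/m=1$ when $m=\infty$. The chi-squared moment generating functions give

$$\mathbb E\exp\Big\{-\frac{1-r}{2r}\Big(U-\frac{kxV}{m}\Big)\Big\}=e^{-s(1-r)-J(r)},\qquad r>B.$$

Markov's inequality now yields

$$P_\lambda(X\le x)\le e^{-I^+(\lambda,x)}\quad(x>0),\qquad P_0(X\ge x)\le e^{-I_0(x)}\quad(x\ge1).\tag{S3}$$

### Lemmas

**Lemma S1 (Likelihood ratio).** *Let $L(\lambda,x)$ be the ratio of the densities of $P_\lambda$ and $P_0$. Then $L$ is log-concave in $\lambda$ and nondecreasing in $x$. With $I=I(\lambda,x)$,*

$$e^{I_0-I}\le L(\lambda,x)\le8(1+I_0+I)\,e^{I_0-I}.$$

*Proof.* The Poisson mixture representation of $P_\lambda$ gives $L=e^{-s}M(s)$, where

$$M(s)=\sum_{j\ge0}\frac{c_js^j}{j!},\qquad c_0=1,\qquad\frac{c_{j+1}}{c_j}=\frac{ah+jB}{a+j}=B+\frac{a(h-B)}{a+j}.$$

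Both $h$ and $B$ are nondecreasing in $x$, and so is $L$.

Let $q=M'/M$, and let $N$ have probabilities proportional to $c_js^j/j!$. The recurrence gives

$$q-B=a(h-B)\,\mathbb E\frac1{a+N},\qquad s(q-B)=a(h-B)\,\mathbb E\frac{N}{ah+(N-1)B},$$

where the last fraction is $0$ at $N=0$. That fraction is nondecreasing in $N$, because $a+b\ge1$ implies $ah\ge B$. The variable $N$ is stochastically increasing in $s$ and tends to infinity in probability as $s\to\infty$. Thus $q$ decreases from $h$ to $B$, which proves log-concavity. Also $s(q-B)$ is nondecreasing, so $0\le-sq'\le q-B$.

The recurrence also gives $sM''+(a-sB)M'-ahM=0$. In terms of $q$, this equation is

$$s-J'(q)=\frac{-sq'}{q(q-B)}\in[0,1/q].$$

Define $\Delta(s)=\log M(s)-sq+J(q)-I_0$. Then $\Delta(0)=0$ and $\Delta'=-q'\{s-J'(q)\}$. Integration gives $0\le\Delta(s)\le\log\{h/q(s)\}$. Consequently

$$\log L=I_0-\{s(1-q)+J(q)\}+\Delta(s)\ge I_0-I.$$

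For the upper bound, put $r=r_s$ and choose $s'$ with $q(s')=r$. By concavity,

$$\log M(s)\le\log M(s')+(s-s')r=sr+I_0-J(r)+\Delta(s').$$

Hence $L\le(h/r)e^{I_0-I}$, and it remains to bound $h/r$.

If $h\ge1$, then

$$I_0\ge a\int_1^h\frac{h-u}{u^2}\,du=a(h-1-\log h)\ge\frac h4-\frac12.$$

Thus $h\le2+4I_0$ in all cases, and $h/r\le4+8I_0$ when $r\ge1/2$.

Suppose that $r<1/2$. The function $u^2J'(u)$ decreases on $(B,h]$ and is negative beyond $h$. Therefore $J'(u)\le sr^2/u^2$ for $u\ge r$. Integrating over $[r,1]$ gives $-J(r)\le sr(1-r)$, so $I\ge s(1-r)^2\ge s/4$. Finally, $J'(r)=s$ implies

$$h/r=1+s(r-B)/a\le1+s\le1+4I.\qquad\square$$

The next lemma plays the role of the integral inequality for unimodal densities in DGSJ.

**Lemma S2 (Integral inequality).** *Suppose that $g\ge0$ is measurable and $H+g\ge w\ge0$ on $[0,\infty)$. For $\gamma\ge1$,*

$$\int e^{-g}\,d\pi\le(1+w)e^{-w},\qquad\int(\gamma+g)e^{-g}\,d\pi\le(\gamma+w)(1+w)e^{-w}.$$

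*Proof.* We have $g\ge(w-H)_+$. Since $(\gamma+y)e^{-y}$ decreases for $y\ge0$, we also have $(\gamma+g)e^{-g}\le(\gamma+w)e^{-(w-H)_+}$. The probability integral transform gives $\pi\{H\ge y\}\le e^{-y}$. Therefore

$$\int e^{-(w-H)_+}d\pi\le\int_0^\infty e^{-(w-y)_+}e^{-y}\,dy=(1+w)e^{-w}.\qquad\square$$

**Lemma S3 (Null distribution).** *Let $\phi(u)=I_0(e^u)$. With absolute constants,*

*(a) $\phi(u)\ge c\kappa\min(u^2,|u|)$ for all $u$;*

*(b) $\phi'(u)\le C\{\sqrt{\kappa\phi(u)}+\phi(u)\}$ for $u\ge0$;*

*(c) $P_0(X>x)\ge c\,e^{-I_0(x)}/\{1+I_0(x)\}$ for $x\ge1$.*

*Proof.* With $x=e^u$, we have $\phi(0)=0$ and

$$\phi'(u)=ap(x-1)=\frac{\kappa(x-1)}{\rho+(1-\rho)x}.$$

This has the sign of $u$, and $|\phi'(u)|\ge\kappa(1-e^{-|u|})$. Part (a) follows.

For $u\ge0$ we have $p\le\rho$, so $\phi''=ap+p\phi'\le\kappa+\phi'$. Thus $\phi'\le\kappa u+\phi$, and (a) gives (b).

The null density of $\log X$ is proportional to $e^{-\phi}$. By (a) and $\kappa\ge1/4$, it is at least $c\sqrt\kappa\,e^{-\phi}$. By (b), the derivative of $\log(1+\phi)$ is at most $C\sqrt\kappa$ on $[0,\infty)$. Hence $\phi$ increases by at most $2$ on the interval that starts at $u$ and has length $[C\sqrt\kappa\{1+\phi(u)\}]^{-1}$. Integrating the density over this interval proves (c). $\square$

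**Lemma S4 (Typical observations).** *If $I_0(x)\le y$, then $|\log(p/\rho)|\le|\log x|\le C_y/\sqrt\kappa$, and*

$$\frac{apv^2}{4}-C_y\le G_x(v)\le\frac{apv^2+C_y}{(1-v)^2},\qquad0\le v<1.$$

*Proof.* The first claim follows from $\rho/p=\rho+(1-\rho)x$, Lemma S3(a) and $\kappa\ge1/4$. It implies $ap(x-1)^2\le C_y$. The upper bound on $G_x$ then follows from

$$G_x(v)\le ap\,\frac{|x-1|v+v^2/2}{(1-v)^2}.$$

For $x\ge1$ we have $G_x(v)\ge apv^2/2$. For $x<1$, integrating from the minimizer $1-x$ gives

$$G_x(v)\ge-I_0+\frac{ap(v-1+x)^2}{2}\ge\frac{apv^2}4-y-\frac{ap(1-x)^2}{2}.\qquad\square$$

### Proof of Theorem 2.1

Since $L$ is log-concave in $\lambda$ and $L(0,x)=1$, every $\lambda'\le\lambda$ satisfies

$$L(\lambda',x)\ge\min\{1,L(\lambda,x)\}\ge e^{-I(\lambda,x)}.$$

Integration over $[0,\lambda]$ gives $BF_{10}\ge e^{-H(\lambda)-I(\lambda,x)}$. Optimizing over $\lambda$ proves the lower bound. The upper bound follows from Lemmas S1 and S2, with $g=I(\cdot,x)$, $w=W(x)$ and $\gamma=1+I_0(x)$.

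The function $I_0$ decreases on $(0,1]$ and increases on $[1,\infty)$. Also $I^+(0,x)=I_0(x)$ for $x\le1$. Applying (S3) to each tail gives $P_0\{I_0(X)>y\}\le2e^{-y}$. $\square$

### Proof of Theorem 2.2

Let $\beta=\int\min(f_0,f_1)>0$, so that $\beta/2\le1-\mathrm{D_{EP}}\le\beta$. For $x\ge1$, put $\mu=\min\{I_0(x),W(x)\}$. By (S2), (S3) and Lemma S2,

$$\beta\le P_0(X>x)+P_\pi(X\le x)\le(2+\mu)e^{-\mu}.$$

Optimizing over $x$ proves the upper bound and shows that $\mathcal E<\infty$.

Because $BF_{10}$ is nondecreasing, $\beta=P_0(X>x_1)+P_\pi(X\le x_1)$ for some $x_1\in[0,\infty]$. The family $P_\lambda$ is stochastically increasing. Therefore, for every $\lambda$,

$$\beta\ge P_0(X>x_1)+e^{-H(\lambda)}P_\lambda(X\le x_1)\ge\mathbb E_0\min\{1,e^{-H(\lambda)}L(\lambda,X)\}.$$

Take $x\ge1$ with $I_0(x)>\mathcal E$. Then $W(x)<I_0(x)$, so Lemma S1 provides a $\lambda$ with $e^{-H(\lambda)}L(\lambda,x)\ge1$. Monotonicity of $L$ in $x$ gives $\beta\ge P_0(X>x)$. Apply Lemma S3(c) and let $I_0(x)\downarrow\mathcal E$. $\square$

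### Proofs of Theorem 3.1 and Corollary 1

Put $d(\lambda)=p\min(\lambda,\lambda^2/k)$. When $I_0(x)\le y$, Lemma S4 gives

$$d(\lambda)/32-C_y\le I^+(\lambda,x)\le d(\lambda)/2+C_y.$$

For the lower bound, take $v=\frac18\min(1,\lambda/k)$.

Let $\Gamma$ be a gamma variable with shape $\nu/2$ and unit scale, and put $\zeta=\tau/\lambda$. Then $H(\lambda)=-\log P(\Gamma\ge\zeta)$. Three bounds hold uniformly in $\nu\ge\nu_0$.

- For all $\zeta$, $H\le C(1+\zeta)$, by comparison with shape $\nu_0/2$.
- For $\zeta\le\nu/2$, $H\le C$, because $P(\Gamma\ge\nu/2)$ is positive and continuous in $\nu$ and tends to $1/2$.
- For $\zeta\ge2\nu$, $H\ge\zeta/4$, because $P(\Gamma\ge\zeta)\le2^{\nu/2}e^{-\zeta/2}$.

When $\zeta<2\nu$, we have $d(\lambda)\ge d(\tau/\nu)/4$. It follows that $\inf(H+d)$ lies between $R'/4$ and $C(1+R')$, where

$$R'=\min\Big[\inf_{\lambda>0}\{\tau/\lambda+d(\lambda)\},\ d(\tau/\nu)\Big]\asymp R_p.$$

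By (S2), $cR_p-C_y\le W\le CR_p+C_y$. Theorem 2.1 gives $W/2-C_y\le-\log BF_{10}\le W$, and the stated bounds follow.

Lemma S4 shows that $\log(p/\rho)=O_p(1)$. It also shows that

$$\rho/p-1=(1-\rho)(X-1)=O_p\{(1-\rho)/\sqrt\kappa\}=O_p(m^{-1/2}).$$

This completes the proof of Theorem 3.1.

For Corollary 1(a), the theorem shows that consistency is equivalent to $R_\rho\to\infty$. Put $\xi=\rho\tau^2/(k\nu^2)$. Since $(\rho\tau/\nu)^2=2\kappa\xi\ge\xi/2$ and $\nu\ge\nu_0$, all four terms of $R_\rho$ diverge exactly when $\xi$ does.

For (b), $R_\rho/\sqrt n$ is bounded away from zero exactly when $k=O(m)$ and $k=O(\sqrt n)$. These two conditions are therefore necessary. Together with $m\to\infty$ they are sufficient, because then $p/\rho\to1$ and the constant $c$ in Theorem 3.1 does not depend on $y$.

Suppose instead that $k=O(m)$ and that $m$ is bounded along a subsequence. Fix $\eta>0$. Since $p\sim\mathrm{Beta}(b,a)$ with $(a,b)$ in a compact set, the probability of $\{p<\eta,\ I_0(X)\le y\}$ is bounded away from zero along the subsequence if $y$ is large enough. On this event, $-\log BF_{10}\le C\sqrt{\eta\delta n}+C_y$. As $\eta$ is arbitrary, no rate $O_p(e^{-c\sqrt n})$ is possible. $\square$

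### Proof of Theorem 3.2

The derivative $G_x'$ is negative for $v<1-x$, and is increasing to infinity on $[1-x,1)$. The objective defining $Q$ is therefore unimodal, with a unique maximizer $v_x\in(0,1)$ that solves

$$G_x'(v)=\sqrt{p\tau/(2v)}.\tag{S4}$$

We claim that

$$\inf_{\lambda>0}\{\tau/\lambda+I^+(\lambda,x)\}=Q(x).\tag{S5}$$

The left side is at least $Q$, since $\tau/\lambda+p\lambda v/2\ge\sqrt{2p\tau v}$. Equality holds in this inequality at $v=v_x$ and $\lambda=\sqrt{2\tau/(pv_x)}$. For that $\lambda$, (S4) reads $G_x'(v_x)=p\lambda/2$, so $v_x$ also attains $I^+(\lambda,x)$. This proves (S5).

For nonnegative quantities, write $y\approx y'$ if each is at most $f$ of the other, where $f(y)=y+C_\nu\log(2+y)$. The gamma tail asymptotics give $H(\lambda)\approx\tau/\lambda$. Since $f$ is continuous and increasing, the relation is preserved by infima and suprema. It is also preserved by adding, or taking the minimum with, a common nonnegative quantity. Thus (S2) and (S5) give

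$$W(x)\approx Q(x),\qquad\mathcal E\approx\sup_{x\ge1}\min\{I_0(x),Q(x)\}.\tag{S6}$$

The first relation and Theorem 2.1 prove (1).

For the rest of the supplement, put $A=\sqrt{2\rho\tau}$. Then

$$A^2/\kappa^2=8\tau/(\rho k^2),\qquad A^4/\kappa=8\rho\tau^2/k.$$

*Part (a).* Here $A/\kappa\to\infty$. For fixed $v<1$, Lemma S4 gives

$$\sqrt{2p\tau v}-O_p(\kappa)\le Q(X)\le\sqrt{2p\tau}+O_p(1).$$

Divide by $\sqrt{2p\tau}$, let $n\to\infty$ and then $v\uparrow1$, and apply (1).

*Part (b).* Put $\varepsilon=(A/\kappa)^{2/3}\to0$ and

$$S=A\sqrt\varepsilon=\kappa\varepsilon^2=2(\rho\tau^2/k)^{1/3}\to\infty.$$

Substitute $x=1+y\varepsilon$ and $v=w\varepsilon$. The objective defining $Q$, divided by $S$, converges to $\sqrt w-yw-w^2/2$, locally uniformly in $(y,w)$. Unimodality implies that the maxima converge. Using also $I_0=-G_x(1-x)$, we obtain

$$\frac{Q(1+y\varepsilon)}S\to\max_{w\ge0}\Big\{\sqrt w-yw-\frac{w^2}2\Big\},\qquad\frac{I_0(1+y\varepsilon)}S\to\frac{y^2}2,\tag{S7}$$

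locally uniformly in $y$. Under $H_0$, $(X-1)/\varepsilon=O_p(S^{-1/2})$. At $y=0$ the maximum is $\frac34\,2^{-1/3}$, and (1) completes the proof. $\square$

### Proof of Theorem 3.3

In terms of $r$,

$$Q(x)=\max_{B<r\le1}\{\sqrt{2\tau(1-r)}+J(r)\}.\tag{S8}$$

*Part (a).* It suffices to work uniformly for $x$ in compact subsets of $(0,\infty)$. Put $T=\sqrt{2\tau}$, $r_*=\sqrt{kx/T}$ and $z=\sqrt{Tkx}$. We have

$$\sqrt{1-r}\le1-r/2,\qquad J(r)\le-a\log r-ax/r+ax.$$

At $r=r_*e^w$, the objective in (S8) is therefore at most

$$T+ax-a\log r_*-z\cosh w-aw\le T-z+O(\log\tau),$$

where we used $\cosh w\ge1+w^2/2$.

The point $r_*$ lies in $(B,1)$ for large $n$. At this point, the errors in the two inequalities above change the objective by $O(Tr_*^2)+O\{1/(br_*^2)\}=O(1)$. Hence $Q(x)=T-z+O(\log\tau)$. Now apply (1) and the convergence of $kX$ to $\chi^2_k$.

*Part (b).* Here $\kappa\to\infty$. We have $G_1(v)\ge\kappa v^2/2$ on $[0,1)$ and $G_1(v)\le2\kappa v^2$ on $[0,1/2]$. These bounds give

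$$Q(1)\asymp\bar R:=\min\{A,(A^4/\kappa)^{1/3}\}\asymp R.\tag{S9}$$

This holds for all $k,m,\tau$. Since $\kappa\ge1/4$, we have $\bar R\to\infty$ whenever $\rho\tau^2/k\to\infty$.

At $x=1$, (S4) is the stated equation for $v_1$. Hence

$$Q(1)\le A\sqrt{v_1}=\frac{2\kappa v_1^2}{(1-v_1)(1-\rho v_1)}\le2\sigma^2.$$

It follows that $\sigma\to\infty$ and $\sqrt\kappa\,v_1=(\sigma^{-1}+\kappa^{-1/2})^{-1}\to\infty$.

The maximizer in (S8) is unique and interior. Differentiating at fixed $r$ therefore gives

$$\frac{dQ(x)}{d\log x}=-apx\,\frac{v_x}{1-v_x}.\tag{S10}$$

This identity holds for all parameter values. Equation (S4) can be written as

$$\Phi_x(v):=\frac{\sqrt{pv}\,(x-1+v)}{(1-v)(1-pv)}=\frac{\sqrt{2\tau}}k.$$

Fix $\eta\in(0,1)$, and let $v_\pm$ have odds $(1\pm\eta)v_1/(1-v_1)$. The function $\Phi_1(v)$ is the odds of $v$ multiplied by an increasing function. Thus

$$\Phi_1(v_-)\le(1-\eta)\Phi_1(v_1),\qquad\Phi_1(v_+)\ge(1+\eta)\Phi_1(v_1).$$

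Uniformly for $|\log x|\le C/\sqrt\kappa$, we have $p/\rho\to1$, $h\to1$ and $(x-1)/v_\pm\to0$. Since $1-pv=(1-v)+(1-\rho)hv$, it follows that $\Phi_x(v_\pm)/\Phi_1(v_\pm)\to1$. Thus $v_-<v_x<v_+$ for large $n$. As $\eta$ is arbitrary, integration of (S10) yields

$$Q(X)=Q(1)-\sigma\sqrt\kappa\log X+o_p(\sigma).$$

Finally, $\log X=\log(U/k)-\log(V/m)$ and $1/a+1/b=1/\kappa$. The central limit theorem gives $\sqrt\kappa\log X\to N(0,1)$ in distribution. The remainder in (1) is $O_p(\log\sigma)=o_p(\sigma)$. $\square$

### Proof of Theorem 4.1

By (S10), the positive function $Q$ is continuous and decreasing. On $[1,\infty)$, $I_0$ increases continuously from $0$ to $\infty$. Thus $x_*$ exists and is unique, and

$$\min\{I_0(x),Q(x)\}\le\mathcal E_*\le\max\{I_0(x),Q(x)\},\qquad x\ge1.\tag{S11}$$

Theorem 2.2 and (S6) give $\mathcal L=\mathcal E_*+O\{\log(2+\mathcal E_*)\}$. It remains to evaluate $\mathcal E_*$.

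*Part (a).* Here $\kappa/A\to0$ and $A/b\to0$. Hence $\rho\to1$, $a=o(A)$ and $A\sim\sqrt{2\tau}$. Set $x=yA/a$ with $y>0$ fixed. Then $B\to0$ and $b\log(\rho/p)\sim yA$, while $0\le a\log h\le a\log x=o(A)$. Therefore $I_0(x)/A\to y$.

By (S1), $J(r)/A\to-y(1-r)/r$ locally uniformly on $(0,1]$. Unimodality and (S8) give

$$\frac{Q(x)-I_0(x)}A\to\max_{0<r\le1}\{\sqrt{1-r}-y/r\}.$$

The limit changes sign at $y=\max_r r\sqrt{1-r}=2/(3\sqrt3)$. Thus $\mathcal E_*\sim2A/(3\sqrt3)\sim(8\tau/27)^{1/2}$.

*Part (b).* By (S7), at $x=1+y\varepsilon$ with $y>0$,

$$\frac{Q(x)-I_0(x)}S\to\max_{w\ge0}\{\sqrt w-(y+w)^2/2\}.$$

The limit changes sign at $y=\max_w(\sqrt2\,w^{1/4}-w)=3/4$. Thus $\mathcal E_*\sim9S/32$, as required.

*Part (c).* Let $m<\infty$ and $x\ge1$, and put $\theta=\sqrt{p/\rho}$, which ranges over $(0,1]$. Since $1\le h\le1+b/a$, we have $0\le a\log h\le b$. Also $G_x\ge0$ on $[0,1)$ and $G_x(1/2)\le apx\le b$. Consequently

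$$-2b\log\theta-b\le I_0(x)\le-2b\log\theta,\qquad\frac{A\theta}{\sqrt2}-b\le Q(x)\le A\theta.\tag{S12}$$

In case (c), $\Lambda=A/b\to\infty$. Apply the upper bound in (S11) at $\theta=1/\Lambda$, and the lower bound at $\theta=4(\log\Lambda)/\Lambda$. This gives

$$\mathcal E_*\sim2b\log\Lambda\sim\frac m2\log(\rho\tau/m^2).$$

*The order in general.* By passing to subsequences, we may assume that either $A/b\to\infty$ or $A/b\le K$ for a constant $K\ge1$. In the first case $\bar R=A$ eventually, because $\kappa\le b$. Part (c) then gives the claimed order.

In the second case, $m\log(1+R/m)\asymp\bar R$. By (S9), $\mathcal E_*\le Q(1)\le C\bar R$. For the lower bound, choose $x\ge1$ with $I_0(x)=\bar R/K\le b$. Then $p\ge\rho e^{-2}$ by (S12), and trivially so when $m=\infty$.

Put $\varepsilon=\min\{1,(A/\kappa)^{2/3}\}$, so that $A\sqrt\varepsilon=\bar R$ and $\kappa\varepsilon^2\le\bar R$. Lemma S3(b) gives $ap(x-1)\varepsilon\le C\bar R$. For $0\le v\le1/2$,

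$$G_x(v)\le4ap(x-1)v+2\kappa v^2.$$

Taking $v=\eta\varepsilon$ with a sufficiently small absolute constant $\eta$, we obtain

$$Q(x)\ge\bar R\,(\sqrt\eta/e-C\eta-2\eta^2)\ge c\bar R.$$

Now (S11) gives $\mathcal E_*\ge\min(c,1/K)\bar R$.

In both cases $\mathcal E_*\asymp m\log(1+R/m)\ge\log(1+R)\to\infty$. Hence $\mathcal L\sim\mathcal E_*$, and all the assertions follow. $\square$
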